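# Candidate Selection by Total Variation: The Optimal Approximation Ratio Is Linear in the Number of Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine, up to a constant factor, how well the biconvex candidate selection model of image colorization can be minimized in polynomial time. With $C$ candidates per pixel, on any weighted graph, we compute an image whose energy is at most $O(C)$ times the global minimum. The ratio depends neither on the number of pixels nor on the parameters of the model. When each pixel must take one of its candidates exactly and the total variation is anisotropic, we obtain the ratio $1+\frac{2}{\pi}(C-1)$ in every dimension. Conversely, already in the chrominance plane, it is Unique Games hard to go below $1+\frac{4}{\pi^2}(C-1)$. For exact selection between two candidates, the threshold is precisely $1+\frac2\pi$.

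## 1 Introduction

### 1.1 Candidate Selection

Exemplar-based colorization often proceeds in two steps. A short list of plausible colors is first extracted for each pixel. One color is then chosen from each list, so that the resulting image has small total variation [4, 26]. The same strategy is used for video [27] and optical flow [8].

The second step is a nonconvex problem. Tan, Pierre and Nikolova [28] treat it by an inertial alternating scheme and study its convergence to a critical point. As they point out, such a point need not be a minimizer. This leaves open whether an efficient method can come with a guarantee on the energy it reaches.

The model of [28] has a particular shape. The number $C$ of candidates at one pixel is small (four in their experiments), but the lists vary from pixel to pixel, so that $N$ pixels may carry $NC$ different colors. We show that $C$ alone controls the achievable guarantee, and we find the right dependence.

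### 1.2 Global Optimization

Once colors are discretized, candidate selection is a metric labeling problem. With $k$ labels, the method of Kleinberg and Tardos [17], combined with [7], has ratio $O(\log k)$. The ratio $O(\log N)$ is obtained in [2]. The bound for expansion moves [3] is twice the quotient of the largest and smallest distances between labels. For our problem, all these bounds grow with the image, even when $C=2$. The loss caused by discarding labels is studied in [11], but there the retained labels are pooled into one list. We know of no earlier guarantee on general graphs that depends only on $C$.

The natural convex relaxation puts a probability measure at each pixel and compares neighbors in the Wasserstein distance [5]; see [18] for related liftings in imaging. To round it, one has to draw a color from every measure simultaneously, with close measures giving close colors. Li and Anantharam [20] study such couplings. They show that none has a bounded ratio on all planar measures, a fact related to the lower bounds of [24, 9] for transportation cost. For general metrics, the relaxation has gap $\Omega(\log k)$ [13], and gaps can be turned into Unique Games hardness [22]. In terms of the list size, these lower bounds are only logarithmic.

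We prove three results.

* For exact selection with anisotropic total variation, the ratio $1+\frac2\pi(C-1)$ is achievable in every dimension (Theorem 1). It is less than $3$ when $C=4$.
* For the biconvex model of [26, 28], where colors may leave their lists, the ratio $O(C)$ is achievable (Theorem 2).
* In both cases, ratios below $1+\frac4{\pi^2}(C-1)$ are out of reach of the relaxation and are Unique Games hard (Theorem 3).

Theorem 2 rests on a rounding that is $O(C)$-Lipschitz on *all* measures and is accurate on those concentrated near $C$ points, without knowing these points. Theorem 3 rests on an obstruction to choosing continuously between two points turning around each other. We show that each additional candidate makes this obstruction count once more.

Section 2 describes the models and Section 3 gathers the tools. Section 4 presents and analyzes the algorithms. Section 5 is devoted to the lower bounds.

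## 2 Variational Approach for Candidate Selection

### 2.1 Variational Model

Let $\Omega$ be a finite set of pixels, joined by edges $pq$ of weights $\omega_{pq}\ge0$. The edges are partitioned into groups $g$ of at most $D$ edges, each with an offset $s_g\ge0$. For $u:\Omega\to\mathbb R^m$, set

$$\mathrm{TV}(u)=\sum_g\Big(s_g^2+\sum_{pq\in g}\omega_{pq}^2|u(p)-u(q)|^2\Big)^{1/2}.$$

We call this total variation *anisotropic* if $D=1$ and all offsets vanish. The degrees of the graph are not restricted.

Each pixel has candidates $c_1(p),\dots,c_C(p)\in\mathbb R^m$, possibly repeated, prices $b_i(p)\ge0$, and a parameter $\lambda_p\ge0$. The *biconvex model* is

$$\min_{u,w}\ \mathrm{TV}(u)+\sum_p\sum_{i=1}^Cw_i(p)\Big(b_i(p)+\frac{\lambda_p}2|u(p)-c_i(p)|^2\Big),$$

where each $w(p)$ lies in the unit simplex. Eliminating $w$ leaves

$$J(u)=\mathrm{TV}(u)+\sum_pf_p(u(p)),\qquad f_p(z)=\min_i\Big(b_i(p)+\frac{\lambda_p}2|z-c_i(p)|^2\Big).\tag{1}$$

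The model of [28] is the case $m=2$, with no prices and a constant $\lambda$. There, a group consists of the two forward differences at a pixel, and the offset is given by the luminance gradient. That model also confines $u$ to a box containing the candidates. Our outputs lie in the convex hull of all candidates, so this constraint holds automatically.

The *strict model* $J_\infty$ is obtained by letting $\lambda_p\to\infty$. Its data term is $f_p(z)=\min\{b_i(p):c_i(p)=z\}$, which is infinite outside the list.

**Example 1** Give all pixels of a connected graph the same two distinct candidates, with no prices or offsets, and take $\lambda$ large. Every assignment of candidates is then close to a local minimizer of $J$. Nonconstant assignments give a positive energy, whereas $\min J=0$. Local optimality therefore implies no ratio at all.

### 2.2 Elementary Properties

Write $S_p=\{c_1(p),\dots,c_C(p)\}$ and $\Gamma=\bigcup_pS_p$. The data term in (1) satisfies

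$$f_p(x)\le2f_p(z)+\lambda_p|x-z|^2,\qquad\lambda_p\operatorname{dist}(z,S_p)^2\le2f_p(z).\tag{2}$$

Let $\mathrm{TV}_1(u)=\sum_gs_g+\sum_{pq}\omega_{pq}|u(p)-u(q)|$. By the Cauchy–Schwarz inequality,

$$\mathrm{TV}\le\mathrm{TV}_1\le\sqrt{D+1}\;\mathrm{TV}.\tag{3}$$

## 3 Mathematical Preliminaries

### 3.1 Notations

The norm $|\cdot|$ is Euclidean. We write $A\lesssim B$ when $A\le cB$ for a constant $c$ depending only on $m$. A *measure* on $\mathbb R^m$ is a finitely supported probability measure. The Wasserstein distance is

$$W(\mu,\nu)=\min_\Pi\sum_{a,a'}\Pi(a,a')\,|a-a'|,$$

where $\Pi$ ranges over the plans with marginals $\mu$ and $\nu$.

A *transfer* replaces $\mu$ by $\mu+\varepsilon(\delta_{a'}-\delta_a)$, where $0<\varepsilon\le\mu(a)$. Its cost is $\varepsilon|a-a'|$. Executing the entries of an optimal plan in any order turns $\mu$ into $\nu$ by transfers of total cost $W(\mu,\nu)$.

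### 3.2 Transport between Sparse Measures

**Lemma 1** *If $\mu$ and $\nu$ have at most $C$ atoms, these transfers can be chosen so that any two consecutive measures are carried by a common set of at most $C+1$ points.*

*Proof.* Take an optimal plan that is a vertex of the transportation polytope. Its support is a forest in the bipartite graph of sources and targets. Call a source *active* if it has an unexecuted edge, and a target *active* if it has an executed edge. The current measure is carried by the active vertices, and a transfer activates at most one vertex. It suffices to keep at most $C$ vertices active between transfers.

If an unexecuted edge leads to an active target, or is the last one of its source, execute it. The number of active vertices does not increase. Otherwise, each of the $s$ active sources has at least two unexecuted edges, all leading to inactive targets. Since these edges form a forest, there are at least $s+1$ inactive targets. At most $C-1$ vertices are then active, and we may execute any remaining edge. ■

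### 3.3 Metric Differentials

**Lemma 2 (Kirchheim [16])** *Let $F$ be a locally Lipschitz map from an open subset of $\mathbb R^d$ to a normed space. For almost every $z$ there is a seminorm $\mathrm dF_z$ such that*

$$\|F(z+h)-F(z)\|=\mathrm dF_z(h)+o(|h|).$$

If $\mathrm dF$ exists almost everywhere along a segment or a circle, the length of the image curve is the integral of $\mathrm dF$ applied to the unit tangent.

We write $\mathbb E_v$ for the average over the unit circle of $\mathbb R^2$. Every seminorm $\mathcal N$ on $\mathbb R^2$ satisfies

$$\mathbb E_v\,\mathcal N(v)\ge\tfrac2\pi\,\mathcal N(e)\qquad(|e|=1).\tag{4}$$

Indeed, there is a vector $y$ with $|\langle y,\cdot\rangle|\le\mathcal N$ and $\langle y,e\rangle=\mathcal N(e)$, and $\mathbb E_v|\langle y,v\rangle|=\frac2\pi|y|$.

### 3.4 Unique Games and Noise Stability

A *unique game* is a bipartite graph with a permutation $\psi_{vw}$ of $\{1,\dots,R\}$ on each edge, where $v$ is the left end. A labeling $\ell$ satisfies this edge if $\psi_{vw}(\ell(w))=\ell(v)$. The Unique Games Conjecture [14] states that, for each $\zeta>0$ and some $R$, it is NP-hard to distinguish games in which a fraction $1-\zeta$ of the edges can be satisfied from games in which at most a fraction $\zeta$ can. A proof is announced in the preprint [25]. We keep the statement as an explicit hypothesis, used only in Theorem 3(b).

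Let $(S,\mu)$ be a finite probability space with full support. An *$\varepsilon$-noisy pair* $(x,y)$ is obtained by drawing $x$ from $\mu^{\otimes R}$ and resampling each coordinate independently with probability $\varepsilon$. For $g:S^R\to[0,1]$, let $\mathrm{Inf}_j^{\le k}(g)$ be the usual degree-$k$ influence of coordinate $j$. It is convex in $g$, it is at most $1$, and its sum over $j$ is at most $k$.

**Lemma 3** *For $\theta\in(0,\frac12)$ there is $c_\theta>0$ with the following property. Given $(S,\mu)$ and $\varepsilon\in(0,1)$, there are $\tau>0$ and $k$, independent of $R$, such that*

$$\mathbb E[g(x)(1-g(y))]\ge c_\theta\sqrt\varepsilon$$

*whenever $\mathbb Eg\in[\theta,1-\theta]$ and $\mathrm{Inf}_j^{\le k}(g)\le\tau$ for all $j$.*

*Proof.* Let $G,H$ be independent standard Gaussians and $G'=(1-\varepsilon)G+\sqrt{2\varepsilon-\varepsilon^2}\,H$. Define $z$ by $\mathbb P(G\le z)=\mathbb Eg$. By the Majority Is Stablest theorem [23, Theorem 4.4], for each $\beta>0$ there are $\tau,k$ for which the influence condition implies

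$$\mathbb E[g(x)g(y)]\le\mathbb P(G\le z,\ G'\le z)+\beta.$$

If $z-\sqrt\varepsilon\le G\le z$ and $H>|z|+1$, then $G'>z$. As $|z|$ is bounded in terms of $\theta$, this event has probability at least $2c_\theta\sqrt\varepsilon$ for some $c_\theta>0$. Take $\beta=c_\theta\sqrt\varepsilon$. ■

## 4 Proposed Algorithms

### 4.1 Convex Relaxation

Both algorithms start by solving the linear program of [5], whose unknowns are measures $\mu_p$ on $\Gamma$ and plans between them:

$$\mathrm{LP}=\min_{(\mu_p)}\ \sum_gs_g+\sum_{pq}\omega_{pq}W(\mu_p,\mu_q)+\sum_p\int f_p\,d\mu_p.\tag{5}$$

In the strict model, $\mu_p$ is constrained to $S_p$. In the biconvex model, restricting the colors to $\Gamma$ costs a constant factor. We check this with a random retraction in the spirit of [19].

**Lemma 4** *In the biconvex model, $\mathrm{LP}\lesssim\sqrt{D+1}\,\inf J$.*

*Proof.* Let $r(x)=\operatorname{dist}(x,\Gamma)$. Draw $\beta$ uniformly in $[0,1)$ and, independently, a uniformly shifted grid of side $2^j$ for each $j\in\mathbb Z$. Set $\Phi(x)=x$ on $\Gamma$. Elsewhere, let $j(x)=\lfloor\beta+\log_2r(x)\rfloor$ and consider the cube of side $2^{j(x)}$ containing $x$. Let $\Phi(x)$ be the point of $\Gamma$ nearest to its center, with a fixed rule for ties. Then $|\Phi(x)-x|\lesssim r(x)$, so (2) gives $f_p(\Phi(x))\lesssim f_p(x)$.

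Suppose that $r(y)\le r(x)$. If $|x-y|\ge r(x)/2$, then $|\Phi(x)-\Phi(y)|\lesssim|x-y|$. Otherwise, $|\Phi(x)-\Phi(y)|\lesssim r(x)$, and $x,y$ receive different scales or different cubes with probability $\lesssim|x-y|/r(x)$. In both cases, $\mathbb E|\Phi(x)-\Phi(y)|\lesssim|x-y|$. Given any $u$, insert $\mu_p=\delta_{\Phi(u(p))}$ in (5), take expectations, and use (3). ■

### 4.2 Rounding for the Strict Model

Sorting along a random direction is a familiar way to build transport plans; see [21]. We use the same direction at all pixels.

> **Algorithm 1** Rounding along a random direction
>
> Draw once a uniform unit vector $\theta$ and an independent uniform $U\in(0,1)$.
>
> For each measure $\mu$, sort its atoms by increasing $\langle\theta,\cdot\rangle$. Return the first atom $X_\mu$ at which the cumulated mass reaches $U$.

**Proposition 1** *The variable $X_\mu$ has law $\mu$. If $\mu$ and $\nu$ have at most $C$ atoms, then*

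$$\mathbb E|X_\mu-X_\nu|\le\Big(1+\frac2\pi(C-1)\Big)W(\mu,\nu).$$

*Proof.* The first claim is clear. By Lemma 1, we may assume that $\nu=\mu+\varepsilon(\delta_{a'}-\delta_a)$, with $a\ne a'$ and at most $C-1$ other atoms.

Fix $\theta$ without ties. Let $a=z_0,z_1,\dots,z_l=a'$ be the atoms met from $a$ to $a'$ in the sorted order. Pass the mass $\varepsilon$ from each $z_i$ to the next. Such a step changes the output from $z_i$ to $z_{i+1}$ on an interval of values of $U$ of length $\varepsilon$, and nowhere else.

For an intermediate atom $z$, let $\hat z$ be the point of $[a,a']$ with $\langle\theta,\hat z\rangle=\langle\theta,z\rangle$. The points $\hat z_i$ are ordered along the segment, so

$$\mathbb E_U|X_\mu-X_\nu|\le\varepsilon\sum_i|z_{i+1}-z_i|\le\varepsilon\Big(|a-a'|+2\sum_{0<i<l}|z_i-\hat z_i|\Big).$$

Now fix $z$ and average over $\theta$. If $z$ is on the line $aa'$, it contributes nothing. Otherwise, the hyperplane $z+\theta^\perp$ meets a subsegment with probability $1/\pi$ times the angle that this subsegment subtends at $z$. Thus $\hat z$ has density at most $1/(\pi|z-x|)$ at $x\in[a,a']$. The expected contribution of $z$ to the last sum is therefore at most $|a-a'|/\pi$. ■

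**Theorem 1 (Strict model)** *In every dimension, solving (5) and applying Algorithm 1 gives a selection $u(p)=X_{\mu_p}$ such that, in the anisotropic case,*

$$\mathbb EJ_\infty(u)\le\Big(1+\frac2\pi(C-1)\Big)\min J_\infty.$$

*In general, the bound holds with an additional factor $\sqrt{D+1}$.*

*Proof.* The expected data term equals that of (5), and Proposition 1 applies to each edge. Moreover, $\mathrm{LP}\le\min J_\infty$ in the anisotropic case. In general, use (3). ■

### 4.3 Rounding for the Biconvex Model

In the biconvex model, $\mu_p$ may have $NC$ atoms, so Proposition 1 is of no use. Projecting $\mu_p$ onto $S_p$ does not help either, since two neighbors may have equal measures and different lists. We need a rule that depends on the measure alone.

The statements of Section 4.4 on this rule are invariant under scaling and translation, so we describe it for $\Gamma\subset[0,1)^m$. Set

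$$\eta=\frac1{2m\,3^m\,C}.$$

For $\theta\in[0,1)^m$, the cubes of level $j\ge0$ are the half-open cells of the grid $-\theta+\ell_j\mathbb Z^m$, where $\ell_j=2^{1-j}$. Those that meet $\Gamma$ form a tree with root $-\theta+[0,2)^m$. We cut this tree at a fixed level where the diameter of the cubes is smaller than all distances in $\Gamma$.

Let $\mu$ be a measure on $\Gamma$, and ignore the cubes of zero mass. For a cube $Q$ that is not a leaf, define

$$\gamma_Q=1-\sum_{R\text{ child of }Q}\Big(\frac{\mu(R)}{\mu(Q)}\Big)^{1+\eta},\qquad G_Q=\sum_{Q'\supsetneq Q}\gamma_{Q'},\qquad h_Q=2\gamma_Q\min\{1,(G_Q-1)_+\}.$$

There are at most $2^m$ children, so convexity gives

$$0\le\gamma_Q\le1-2^{-m\eta}\le m\eta\le\tfrac16.\tag{6}$$

> **Algorithm 2** Stopped dyadic descent
>
> Draw once, independently, a uniform shift $\theta$ and, for each cube $Q$, a uniform variable $U_Q\in(0,1)$ and a standard exponential variable $\xi_Q$.
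>
> For each measure $\mu$, start at the root and repeat:
> 1. If the current cube $Q$ is a leaf or $U_Q\le h_Q$, return the barycenter $X_\mu$ of $\mu(\cdot\mid Q)$.
> 2. Otherwise, move to the child $R$ that minimizes $\xi_R/\mu(R)^{1+\eta}$.

**Remark 1** Shifted grids [12] and shared exponential clocks [1, 20] are standard. The new ingredients are the exponent and the stopping rule. The exponent discourages visits to light cubes, which makes the output stable. Stopping compensates for the normalization of these biased weights. It is allowed only after more branchings than $C$ points can account for.

### 4.4 Approximation Analysis

Following an idea of [6], we measure a cube by an average distance rather than by its diameter:

$$\sigma(Q,x)=\frac1{\mu(Q)}\int_Q|z-x|\,d\mu(z).$$

Let $T$ be the cube where the descent stops. Given $T$, let $Z_\mu$ have law $\mu(\cdot\mid T)$. In Lemmas 5–7 the shift is fixed. We write $P(R)$ for the probability of reaching $R$, and $P(R\mid Q)$ for this probability given that $Q$ is reached.

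We shall use twice that, for $1\ge M_0\ge\dots\ge M_l\ge M_{l+1}\ge0$ with $M_l>0$,

$$\sum_{j=0}^lM_j^{\eta-1}(M_j-M_{j+1})\le\int_0^1t^{\eta-1}dt=\frac1\eta.\tag{7}$$

**Lemma 5 (Domination)** *For $R\subset Q$, $z\in Q$ and $x\in\mathbb R^m$:*

(a) $P(R\mid Q)\lesssim(\mu(R)/\mu(Q))^{1+\eta}$;

(b) $\mathbb P(Z_\mu=z\mid Q)\lesssim\mu(z)/\mu(Q)$, *and hence* $\mathbb E[\,|X_\mu-x|\mid Q]\lesssim\sigma(Q,x)$;

(c) $\sum_{R\subset Q}P(R\mid Q)\,\gamma_R\,\sigma(R,x)\lesssim\sigma(Q,x)$, *where the sum omits the leaves.*

*Proof.* We have

$$P(R\mid Q)=\Big(\frac{\mu(R)}{\mu(Q)}\Big)^{1+\eta}\prod_{Q\supset Q'\supsetneq R}\frac{1-h_{Q'}}{1-\gamma_{Q'}}.$$

If $G_{Q'}\ge2$, the corresponding factor is at most $1-\gamma_{Q'}$. Otherwise, by (6), it is at most $(1-\gamma_{Q'})e^{3\gamma_{Q'}}$. Along a path, the numbers $\gamma_{Q'}$ with $G_{Q'}<2$ add up to at most $13/6$. Hence

$$P(R\mid Q)\le e^7\Big(\frac{\mu(R)}{\mu(Q)}\Big)^{1+\eta}\kappa_R,\qquad\kappa_R=\prod_{Q\supset Q'\supsetneq R}(1-\gamma_{Q'}),$$

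which proves (a).

Along the path from $Q$ to the leaf $L$ containing an atom $z$, telescoping gives $\kappa_L+\sum_R\gamma_R\kappa_R=1$. Therefore

$$\frac{P(L\mid Q)}{\mu(L)}+\sum_{Q\supset R\supsetneq L}\frac{P(R\mid Q)\gamma_R}{\mu(R)}\le\frac{e^7}{\mu(Q)}.$$

Multiplying by $\mu(z)$ and using $h_R\le2\gamma_R$ gives the first part of (b). The second part follows from Jensen's inequality. Multiplying instead by $\mu(z)|z-x|$ and summing over $z$ gives (c). ■

**Lemma 6 (Accuracy)** *For every nonempty set $S$ of at most $C$ points,*

$$\mathbb E|X_\mu-Z_\mu|^2\lesssim C\int\operatorname{dist}(z,S)^2\,d\mu(z).$$

*Proof.* Write $d(z)=\operatorname{dist}(z,S)$, and let $Q_0\supset\dots\supset Q_l=T$ be the path followed. If $T$ is a leaf, then $X_\mu=Z_\mu$. Otherwise, $G_T>1$ and $|X_\mu-Z_\mu|^2\le m\ell_l^2$.

The sets $Q_i\setminus Q_{i+1}$ are disjoint, and each is a union of cells of level $l$. At most $3^mC$ cells of this level contain a point with $d<\ell_l$. Hence $d\ge\ell_l$ throughout $Q_i\setminus Q_{i+1}$, except for at most $3^mC$ indices $i$. By (6), the exceptional indices contribute at most $1/2$ to $G_T$. For every other index,

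$$\gamma_{Q_i}\le1-\Big(\frac{\mu(Q_{i+1})}{\mu(Q_i)}\Big)^{1+\eta}\le\frac{2\mu(Q_i\setminus Q_{i+1})}{\mu(Q_i)}\le\frac2{\ell_l^2\,\mu(Q_i)}\int_{Q_i\setminus Q_{i+1}}d^2\,d\mu.$$

These terms add up to more than $1/2$, so

$$\ell_l^2\le4\sum_{i<l}\frac1{\mu(Q_i)}\int_{Q_i\setminus Q_{i+1}}d^2\,d\mu.$$

A child $R$ of $Q$ is reached with probability $\lesssim\mu(R)\mu(Q)^\eta$. Taking expectations, we obtain

$$\mathbb E|X_\mu-Z_\mu|^2\lesssim\sum_Q\ \sum_{R\text{ child of }Q}\mu(R)\mu(Q)^{\eta-1}\int_{Q\setminus R}d^2\,d\mu.$$

The coefficient of $d(z)^2\mu(z)$ on the right is the sum in (7), formed with the masses of the cubes containing $z$. It is at most $1/\eta\lesssim C$. ■

We turn to stability. Fix distinct $a,a'\in\Gamma$, and let $Q_*$ be the smallest cube containing both. Let $\mathcal B$ consist of $Q_*$ and of the cubes containing exactly one of the two points. For $Q\in\mathcal B$, set $a_Q=a$ if $a\in Q$, and $a_Q=a'$ otherwise. Define

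$$\Lambda(\mu)=\sum_{Q\in\mathcal B}\mu(Q)^\eta\,\sigma(Q,a_Q).$$

Leaves contribute zero to this sum.

**Lemma 7 (Sensitivity)** *If $\mu_t=\mu_0+t(\delta_{a'}-\delta_a)$ is a measure for $0\le t\le\varepsilon$, then*

$$\mathbb E|X_{\mu_\varepsilon}-X_{\mu_0}|\lesssim\int_0^\varepsilon\big(|a-a'|+\Lambda(\mu_t)\big)\,dt.$$

*Proof.* At a given $t$, ties have probability zero, so the path followed is almost surely locally constant in $t$. Thus $t\mapsto X_{\mu_t}$ is continuous in $L^1$ on $[0,\varepsilon]$. It suffices to bound its upper right derivative at each interior $t$ by a multiple of the integrand, which is continuous there.

Write $\mu=\mu_t$. Let $\Delta$ denote increments between $t$ and $t+s$, and omit terms that are $o(s)$ as $s\downarrow0$. The masses of the children of $Q$ change only if $Q\in\mathcal B$. We split the expectation according to three events.

*(i) The two descents stop at the same cube $Q$.* If $Q\supset Q_*$, the barycenter moves by $s|a-a'|/\mu(Q)$. These cubes contribute $\lesssim s|a-a'|$, because Lemma 5(b) gives

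$$\sum_{Q\ni a}\frac{\mathbb P(T=Q)}{\mu(Q)}=\frac{\mathbb P(Z_\mu=a)}{\mu(a)}\lesssim1.$$

If $Q\in\mathcal B\setminus\{Q_*\}$, the barycenter moves by at most $s\,\sigma(Q,a_Q)/\mu(Q)$. By Lemma 5(a), these cubes contribute $\lesssim s\Lambda(\mu)$. The other barycenters do not move.

*(ii) The descents first disagree in the stopping test at a cube $R$.* This has probability at most $P(R)|\Delta h_R|$. The variables used afterwards are independent of this event. Since $h_R\le1/3$, Lemma 5(b) shows that the conditional expected distance between the outputs is $\lesssim\sigma(R,x)+o(1)$, for every $x$.

For $Q\in\mathcal B$, the relative masses of the children change by at most $2s/\mu(Q)$ in total, so $|\Delta\gamma_Q|\le4s/\mu(Q)$. For other cubes, $\Delta\gamma_Q=0$. Moreover,

$$|\Delta h_R|\le2|\Delta\gamma_R|+2\gamma_R\sum_{Q\supsetneq R}|\Delta\gamma_Q|.$$

Choose $x=a_Q$ in the terms containing $\Delta\gamma_Q$. By Lemma 5(a) and (c), the total contribution is at most a constant times

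$$\sum_{Q\in\mathcal B}\frac{sP(Q)}{\mu(Q)}\Big(\sigma(Q,a_Q)+\sum_{R\subsetneq Q}P(R\mid Q)\gamma_R\,\sigma(R,a_Q)\Big)\lesssim s\Lambda(\mu).$$

*(iii) The descents first disagree on the choice of a child of $Q\in\mathcal B$.* For the children $R$ of $Q$, put $\alpha_R=\mu(R)^{1+\eta}$, $A=\sum_R\alpha_R$ and $A'=\sum_R|\Delta\alpha_R|$. Note that $A\ge\frac56\mu(Q)^{1+\eta}$.

A child $R$ wins for both measures if it wins with the smaller of its two weights against the larger weights of its rivals. This has probability at least $(\alpha_R-|\Delta\alpha_R|)/(A+A')$. So $R$ wins for a specified measure and loses for the other with probability at most

$$\frac{|\Delta\alpha_R|}A+\frac{\alpha_RA'}{A^2}.$$

Bound the distance between the outputs by the sum of their distances to $a_Q$, and apply Lemma 5(b) at the chosen children. We have $P(Q)\lesssim A$ and $\sum_R\alpha_R\sigma(R,a_Q)\lesssim A\,\sigma(Q,a_Q)$. The contribution of $Q$ is therefore at most a constant times

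$$\sum_{R\text{ child of }Q}|\Delta\alpha_R|\,\big(\sigma(R,a_Q)+\sigma(Q,a_Q)\big).$$

Only the one or two children in $\mathcal B$ occur here, and for them $|\Delta\alpha_R|\le2s\mu(R)^\eta\le2s\mu(Q)^\eta$. Furthermore, $a_R=a_Q$ except for one child of $Q_*$, for which $\sigma(R,a)\le\sigma(R,a')+|a-a'|$. The sum over $Q$ is thus $\lesssim s(\Lambda(\mu)+|a-a'|)$. ■

**Lemma 8 (Averaging over the shift)** *If $\mu(a),\mu(a')>0$, then $\mathbb E_\theta\Lambda(\mu)\lesssim C|a-a'|$.*

*Proof.* Put $F(V)=\mu(V)^\eta\sigma(V,a)$. First consider any nested cubes $V_j\ni a$ of sides $\ell_j$, for $j$ in a finite interval. Let $M_j=\mu(V_j)$, and append a final mass $0$. The points of $V_k$ lie within $\sqrt m\,\ell_k$ of $a$, so

$$F(V_j)\le\sqrt m\sum_{k\ge j}\ell_k\,M_k^{\eta-1}(M_k-M_{k+1}).$$

Since $\sum_{j\le k}\ell_k/\ell_j\le2$, inequality (7) yields

$$\sum_j\frac{F(V_j)}{\ell_j}\le\frac{2\sqrt m}\eta.\tag{8}$$

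Now let $Q_j$ be the random cube of level $j$ containing $a$. By symmetry between $a$ and $a'$, it suffices to bound

$$\sum_j\mathbb E_\theta\big[\mathbf 1(a'\notin Q_{j+1})\,F(Q_j)\big].$$

We have $F(Q_j)\le\sqrt m\,\ell_j$. The levels with $\ell_j\le2|a-a'|$ therefore contribute $\lesssim|a-a'|$. So does level $0$, because $\mathbb P(a'\notin Q_1)\lesssim|a-a'|$.

At any remaining level, the grid is uniformly shifted. If $a'\notin Q_{j+1}$, then for some coordinate $i$ the grid of level $j+1$ has a hyperplane $\{x_i=y\}$ with $y$ between $a_i$ and $a_i'$. This hyperplane either bounds or bisects the cubes of level $j$. In each of these two cases, $y$ has density $1/\ell_j$.

In the first case, the $i$-th side of $Q_j$ is whichever of $[y-\ell_j,y)$ and $[y,y+\ell_j)$ contains $a_i$. In the second, it is $[y-\ell_j/2,y+\ell_j/2)$. Fix $i$, $y$, the case, and the other coordinates of $\theta$. The cubes just described are then nested as $j$ varies, so (8) applies. Integrating over $y$ and summing over $i$ and the two cases gives the bound $4\sqrt m\,\eta^{-1}\sum_i|a_i-a_i'|$. ■

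**Proposition 2** *For all measures $\mu,\nu$ on $\Gamma$, whatever their numbers of atoms, Algorithm 2 satisfies*

$$\mathbb E|X_\mu-X_\nu|\lesssim C\,W(\mu,\nu),\qquad\mathbb Ef_p(X_\mu)\lesssim C\int f_p\,d\mu\quad(p\in\Omega).$$

*Proof.* Lemmas 7 and 8 bound the effect of a transfer by a constant times $C$ times its cost. Summing along an optimal plan gives the first inequality. For the second, (2) gives

$$\mathbb Ef_p(X_\mu)\le2\,\mathbb Ef_p(Z_\mu)+\lambda_p\,\mathbb E|X_\mu-Z_\mu|^2.$$

Apply Lemma 5(b) at the root, Lemma 6 with $S=S_p$, and the second inequality of (2). ■

**Theorem 2 (Biconvex model)** *For each $m$ there is a constant $A_m$ such that solving (5) and applying Algorithm 2 gives an image $u(p)=X_{\mu_p}$ with*

$$\mathbb EJ(u)\le A_m\sqrt{D+1}\;C\,\inf J.$$

*In particular, the colorization model of [26, 28] has a randomized polynomial-time $O(C)$-approximation, with an absolute implied constant.*

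*Proof.* By (3) and Proposition 2, $\mathbb EJ(u)\lesssim C\cdot\mathrm{LP}$. Lemma 4 completes the estimate. The program (5) has polynomial size. The tree has at most $|\Gamma|$ cubes per level, and its depth is polynomial in the bit length of the candidates. ■

**Remark 2** We have described the algorithms with exact real numbers. For rational data, the coefficients of (5) can be approximated with arbitrarily small relative error. Polynomially many random digits decide all comparisons in the roundings, outside an event of exponentially small probability. Keeping the best of several runs gives the bounds of Theorems 1 and 2 with high probability, up to a factor $1+\varepsilon$.

**Remark 3** The output can initialize any method that does not increase the energy, such as the non-inertial scheme considered in [28]. Every critical point obtained in this way inherits the global guarantee.

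## 5 Optimality of the Ratio

In this section, $m=2$, the total variation is anisotropic, and there are no prices. For $C\ge2$, set

$$K_C=\max\Big\{1+\frac2\pi,\ 1+\frac4{\pi^2}(C-1)\Big\}.$$

### 5.1 A Lower Bound for Selection Rules

The next statement makes no assumption on the laws of the selected points.

**Proposition 3** *Suppose that random points $X_\mu\in\operatorname{supp}\mu$ are defined on one probability space, for all planar measures with at most $C$ atoms. If $\mathbb E|X_\mu-X_\nu|\le KW(\mu,\nu)$ for all such $\mu,\nu$, then $K\ge1+\frac4{\pi^2}(C-1)$.*

The idea is to split an atom into two equal twins. A half-turn of the twins restores the measure, so the rule must jump from one to the other along the way. We repeat the splitting on a single twin, which uses only one more atom each time.

*Proof.* Let $n=C-1$ and $\beta=4/\pi^2$. For $0\le k\le n$, let $O_k$ be the open set of tuples $z=(y_1,\dots,y_k,x)$ of distinct planar points. Define

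$$\mu_k(z)=\sum_{j=1}^k2^{-j}\delta_{y_j}+2^{-k}\delta_x,\qquad F_k(z)=X_{\mu_k(z)},\qquad p_k(z)=\mathbb P(F_k(z)=x).$$

The map $F_k$ is Lipschitz with values in $L^1$, and $p_k$ is continuous. Let

$$N_k(z)=\mathbb E_v\,(\mathrm dF_k)_z(0,\dots,0,v).$$

We prove by downward induction that

$$N_k+\beta(n-k)\,p_k\le2^{-k}K\quad\text{almost everywhere on }O_k.\tag{9}$$

For $k=n$, this follows from the hypothesis, since $x$ has mass $2^{-n}$. For $k=0$, it is the conclusion, since $N_0=p_0=1$. Assume (9) for some $k\ge1$.

*Step 1: splitting the last atom.* Fix a closed ball $B\subset O_{k-1}$ whose closed $h$-neighborhood $B_h$ lies in $O_{k-1}$. On $B_h$, the points of $z$ are $\delta$-separated for some $\delta>0$. Constants in $O(\cdot)$ may depend on $\delta$ and $K$. For $z\in B_h$ and $0<|\rho|<\delta/4$, put

$$z^\rho=(y_1,\dots,y_{k-1},x-\rho,x+\rho),\qquad X(z,\rho)=F_k(z^\rho)=F_k(z^{-\rho}).$$

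Let $Y(z,\rho)$ equal $x$ if $X$ is one of the twins $x\pm\rho$, and equal $X$ otherwise. Let $I(z,\rho)=\mathbf 1(X=x+\rho)$ and $p^\pm=p_k(z^{\pm\rho})$. Under a small displacement of size $t$, the index of the selected atom changes with probability $O(t/|\rho|)$. Hence $Y$ and $I$ are locally Lipschitz with values in $L^1$.

Since $W(\mu_k(z^\rho),\mu_{k-1}(z))\le|\rho|$ and the points of $z$ are separated,

$$\|Y(z,\rho)-F_{k-1}(z)\|_1=O(|\rho|),\qquad p^++p^-=p_{k-1}(z)+O(|\rho|).\tag{10}$$

*Step 2: moving one twin.* Let $|v|=1$, and add $t(v/2,v/2)$ to $(x,\rho)$. This moves $x+\rho$ by $tv$ and fixes all other atoms. Denote the new variables by primes, and compare $|X'-X|$ with

$$|Y'-Y|+2|\rho|\,|I'-I|+\frac t2\big(\mathbf 1(X=x+\rho)-\mathbf 1(X=x-\rho)\big).$$

There are three cases.

* If the index of the selected atom is unchanged, the two quantities are equal.
* If it passes from one twin to the other, they differ by $O(t)$. This has probability $O(t/|\rho|)$.
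* For any other change, they differ by $O(|\rho|+t)$. This has probability $O(t)$, because then $|X'-X|\ge\delta/2$.

Take expectations, divide by $t$, and let $t\to0$. The same argument applies to the other twin. Writing the arguments of $\mathrm dY$ and $\mathrm dI$ as increments of $(x,\rho)$, we obtain, for almost every $(z,\rho)$,

$$N_k(z^{\pm\rho})\ge\mathbb E_v\,\mathrm dY\big(\tfrac v2,\pm\tfrac v2\big)+2|\rho|\,\mathbb E_v\,\mathrm dI\big(\tfrac v2,\pm\tfrac v2\big)\pm\frac{p^+-p^-}2-O(|\rho|).$$

Let $e$ be a unit vector orthogonal to $\rho$. Add the two inequalities, apply (4) to the terms in $I$, and use the triangle inequality for seminorms. This gives

$$N_k(z^\rho)+N_k(z^{-\rho})\ge\mathbb E_v\,\mathrm dY(v,0)+\frac4\pi|\rho|\,\mathrm dI(0,e)-O(|\rho|).\tag{11}$$

*Step 3: turning the twins.* We have $\|I(z,\rho)-I(z,-\rho)\|_1=p^++p^-$. As $\rho$ runs over a circle centered at $0$, the curve $I(z,\rho)$ therefore has length at least $2(p^++p^-)$. By (10), for almost every $z$ and almost every such circle, the average of $|\rho|\,\mathrm dI(0,e)$ is at least $p_{k-1}(z)/\pi-O(|\rho|)$.

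Let $\mathbb E_\rho$ denote the average over the annulus $r<|\rho|<2r$. Combine (11) with (9) at $z^{\pm\rho}$ and with (10). For almost every $z\in B_h$,

$$\mathbb E_\rho\mathbb E_v\,\mathrm dY(v,0)+\beta(n-k+1)\,p_{k-1}(z)\le2^{1-k}K+O(r).\tag{12}$$

*Step 4: merging the twins.* Write $z+hv$ for the tuple in which $x$ is moved by $hv$. Integration along segments gives, for almost every $\rho$,

$$\int_B\frac{\|Y(z+hv,\rho)-Y(z,\rho)\|_1}h\,dz\le\int_{B_h}\mathrm dY(v,0)\,dz.$$

Integrate (12) over $B_h$ and let $r\to0$. By (10),

$$\int_B\Big(\mathbb E_v\frac{\|F_{k-1}(z+hv)-F_{k-1}(z)\|_1}h+\beta(n-k+1)\,p_{k-1}(z)\Big)dz\le2^{1-k}K\,|B_h|.$$

Let $h\to0$ and use dominated convergence. Since $B$ is arbitrary, (9) holds for $k-1$. ■

**Corollary 1** *For $0<K<K_C$, there are a finite set $\mathcal F$, planar measures $(\mu_p)_{p\in\mathcal F}$ with supports $S_p$ of size at most $C$, weights $\omega_{pq}\ge0$, and plans $\Pi_{pq}$ between $\mu_p$ and $\mu_q$, all rational, such that*

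$$V_1:=\min_{u(p)\in S_p}\sum_{pq}\omega_{pq}|u(p)-u(q)|>KV_0,\qquad V_0:=\sum_{pq}\omega_{pq}\int|a-a'|\,d\Pi_{pq}.$$

*Proof.* The inequality survives small perturbations, so we may ignore rationality.

Suppose first that $K<1+\frac4{\pi^2}(C-1)$. For a finite family of measures with at most $C$ atoms, consider the following zero-sum game. One player selects an atom $u(\mu)$ of each measure. The other picks a pair $\mu\ne\nu$ and receives $|u(\mu)-u(\nu)|/W(\mu,\nu)$.

Assume that every such game has value at most $K$. Each condition $\mathbb E|X_\mu-X_\nu|\le KW(\mu,\nu)$ defines a weak-* closed set of Radon probabilities on the compact space $\prod_\mu\operatorname{supp}\mu$. Any finitely many of these sets intersect, hence all of them do. This contradicts Proposition 3. So some game has value greater than $K$. By the minimax theorem, the second player has a mixed strategy achieving this value. Dividing its probabilities by the distances $W(\mu,\nu)$ gives the weights, and we take optimal plans.

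Suppose now that $K<1+\frac2\pi$. Take a cycle of $M$ pixels with unit weights, where pixel $j$ carries the uniform measure on $\pm e^{i\pi j/M}$. Then $V_0=2M\sin\frac\pi{2M}$. In any selection, every edge costs at least $2\sin\frac\pi{2M}$. Following the nearer candidate around the cycle leads to the opposite of the starting point, so some edge costs $2\cos\frac\pi{2M}$. Hence $\liminf_{M\to\infty}V_1/V_0\ge(\pi+2)/\pi$. ■

**Remark 4** The last example is the classical obstruction to orienting a line field. The constant $1+\frac2\pi$ also appears in the study of such liftings in $BV$ [10].

### 5.2 Hardness of Approximation

We adapt the reduction of [15, 22]. We give the proof because the lists must remain short.

**Theorem 3 (Optimality)** *Let $C\ge2$ and $1\le K<K_C$. For both $J_\infty$ and $J$, with $C$ planar candidates per pixel:*

(a) *there is an instance whose minimum exceeds $K\cdot\mathrm{LP}$;*

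(b) *under the Unique Games Conjecture, approximating the minimum within a factor $K$ is NP-hard.*

*Proof.* We first reduce to the strict model. Given $u$, let $\bar u(p)$ be a candidate nearest to $u(p)$. Put $r_p=|u(p)-\bar u(p)|$ and $d_p=\sum_q\omega_{pq}$. With $\lambda_p=\lambda$,

$$J(u)\ge J_\infty(\bar u)+\sum_p\Big(\frac\lambda2r_p^2-d_pr_p\Big)\ge J_\infty(\bar u)-\frac1{2\lambda}\sum_pd_p^2.$$

Also $\inf J\le\min J_\infty$. A large $\lambda$ of polynomial bit length thus makes the two minima as close as we wish. Assertion (a) now follows from Corollary 1, since $\mathrm{LP}\le V_0$ in both models.

For (b), take the instance of Corollary 1. We show that it is hard to distinguish $\min J_\infty\le V_0+\theta$ from $\min J_\infty\ge(1-\theta)(1-2\theta)V_1$, for each fixed $0<\theta<1/C$. For small $\theta$, this proves the claim. Let $\varepsilon>0$ be small, with $H=\varepsilon^{-3/4}$ rational. The parameter $\zeta$ of the unique game is chosen last.

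*Construction.* The pixels are the triples $(w,p,x)$, where $w$ is a right vertex of the game, $p\in\mathcal F$ and $x\in S_p^R$. Such a pixel has the list $S_p$. For a selection $u$ and an edge $vw$, put $u_{vw,p}(x)=u(w,p,x\circ\psi_{vw})$.

Draw a left vertex $v$ proportionally to its degree, and two independent neighbors $w,w'$. The energy is the expectation of

$$\sum_{pq}\omega_{pq}\,\mathbb E_{(x,y)\sim\Pi_{pq}^{\otimes R}}\big|u_{vw,p}(x)-u_{vw',q}(y)\big|+H\sum_p\mathbb E_{(x,y)}\big|u_{vw,p}(x)-u_{vw',p}(y)\big|,\tag{13}$$

where the last pair is $\varepsilon$-noisy for $\mu_p$. This is an anisotropic total variation with rational weights. Its size is polynomial, since $R$ is a constant.

*Completeness.* Given a labeling $\ell$ satisfying a fraction $1-\zeta$ of the edges, set $u(w,p,x)=x_{\ell(w)}$. With probability at least $1-2\zeta$, both $vw$ and $vw'$ are satisfied. All functions in (13) then read coordinate $\ell(v)$, so (13) is at most $V_0+O(H\varepsilon)$. In the remaining case it is $O(1+H)$. The constants depend only on the instance of Corollary 1. Since $H\varepsilon=\varepsilon^{1/4}$, the energy is at most $V_0+\theta$ when $\varepsilon$, and then $\zeta$, are small.

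*Soundness.* Suppose that no labeling satisfies more than a fraction $\zeta$ of the edges, and fix a selection $u$. For $a\in S_p$, let

$$g_{v,p,a}(x)=\mathbb P_w\big(u_{vw,p}(x)=a\big).$$

Take $\tau$ and $k$ from Lemma 3, valid for all the spaces $(S_p,\mu_p)$. Call $v$ *quiet* if all degree-$k$ influences of all the functions $g_{v,p,a}$ are at most $\tau$.

We claim that $v$ is quiet with probability at least $1-\theta$. Label each vertex that is not quiet by a coordinate $j$ with $\mathrm{Inf}_j^{\le k}(g_{v,p,a})>\tau$ for some $(p,a)$. By convexity, for at least a fraction $\tau/2$ of its neighbors $w$, the coordinate $\psi_{vw}^{-1}(j)$ has degree-$k$ influence at least $\tau/2$ on $\mathbf 1(u(w,p,\cdot)=a)$. Each $w$ has at most $2kC|\mathcal F|/\tau$ coordinates with this property for some $(p,a)$. Label $w$ by one of them at random. If the claim failed, the expected fraction of satisfied edges would be at least $\theta\tau^2/(4kC|\mathcal F|)$, which exceeds $\zeta$ when $\zeta$ is small.

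Now condition on a quiet $v$. Let $\delta>0$ be the smallest distance between distinct points of a list. If some $g_{v,p,a}$ has its mean in $[\theta,1-\theta]$, then by Lemma 3 the second sum of (13) has expectation at least

$$H\delta\,\mathbb E\big[g_{v,p,a}(x)(1-g_{v,p,a}(y))\big]\ge c_\theta\,\delta\,\varepsilon^{-1/4}.$$

This exceeds $V_1$ when $\varepsilon$ is small.

Otherwise, since $\theta<1/C$, each $p$ has a point $a_p\in S_p$ with $\mathbb Eg_{v,p,a_p}>1-\theta$. In each term of the first sum, the two values are then $a_p$ and $a_q$ with probability at least $1-2\theta$. This sum therefore has expectation at least

$$(1-2\theta)\sum_{pq}\omega_{pq}|a_p-a_q|\ge(1-2\theta)V_1.$$

Averaging over $v$ gives $J_\infty(u)\ge(1-\theta)(1-2\theta)V_1$. ■

**Corollary 2** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subset\mathrm{BPP}$. For fixed $m\ge2$ and $D$, the best ratio achievable in randomized polynomial time for the biconvex model on weighted graphs is $\Theta(C)$. For the anisotropic strict model with $C=2$ and $m\ge2$, the infimum of the achievable ratios is exactly $1+\frac2\pi$.*

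*Proof.* Combine Theorems 1, 2 and 3. ■

## 6 Conclusion

In this paper, we showed that candidate selection admits a global guarantee independent of the number of pixels, and that on general graphs the optimal guarantee is linear in the number of candidates. For the anisotropic strict model, the upper and lower bounds differ by a factor of at most $\pi/2$, and they coincide for two candidates.

These results are theoretical. The constant in Theorem 2 is large and has not been optimized, and the program (5) is expensive at full image resolution. The lower bounds use general weighted graphs and do not exclude better ratios on the ordinary pixel grid. The exact threshold of the strict model for $C\ge3$ remains open.
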